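# How many plants stand idle in the fractional model for semi-desirable facilities?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the fractional model of Carrizosa and Conde, $p$ plants are placed on a network so as to maximize environmental utility per unit transportation cost. An optimal solution may contain plants that serve nobody. We determine how many there can be when demand is spread evenly along each straight road, either as equally spaced users or as a diffuse density. Without capacities, at most $2/3$ of the plants are idle, and at most $10/17$ if the demand is diffuse, up to a term proportional to the number of roads. For diffuse demand, equal capacities and piecewise linear utilities, the bound is $1/2$, up to a term proportional to the number of subedges of the finite dominating set. All three constants are best possible. For diffuse demand and identical uncapacitated plants with a fixed piecewise linear utility, we find the threshold at which idle plants appear and count them with error $O(\log p)$.

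*Keywords:* Location; Semi-desirable facilities; Fractional programming; Idle facilities; Worst-case analysis

## 1. The model

A semi-desirable facility, such as a waste treatment plant, should be close to its users and far from its neighbours. Carrizosa and Conde [3] measure the first requirement along a network and the second in the plane, and maximize the quotient of the two criteria. For piecewise linear utilities they obtain a finite dominating set and an integer programming formulation.

In that model a plant contributes to the numerator whether or not it ships anything. It may therefore pay to build a plant at a remote point and leave it unused. We ask how many plants an optimal solution can waste in this way.

Let $G$ be a connected plane network formed by a finite set $E$ of straight segments, called *roads*, which meet only at their ends. Distances on $G$ are Euclidean lengths of shortest paths. A *layout* is a tuple $x=(x^1,\dots,x^p)\in G^p$, with repetitions allowed. Its transportation cost $\mathrm{TC}(x)$ is the least total of demand times distance over all allocations that respect the capacities of the plants. Demand may be split. Its environmental utility is

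$$\mathrm{EU}(x)=\sum_{k=1}^p q_k(x^k),\qquad q_k(y)=\sum_{r\in R}u_r\,\Phi_k(\|r-y\|_r).\tag{1}$$

Here $R$ is a finite set of repelling points, the weights $u_r>0$ add up to one, and each $\|\cdot\|_r$ is a finite gauge. Each $\Phi_k:[0,\infty)\to[0,\infty)$ is non-decreasing and upper semi-continuous. The fractional model is

$$\max_{x\in G^p}\ \mathrm{EU}(x)/\mathrm{TC}(x).\tag{2}$$

We assume that the total capacity covers the demand, that $\mathrm{TC}$ is always positive, and that $\mathrm{EU}$ is not identically zero.

Given a layout, fix an optimal allocation that uses as few plants as possible. The $n$ plants it uses are *active*, and the other $i=p-n$ are *idle*. Thus $i$ is the largest number of plants that can be closed together without raising the transportation cost.

With unrestricted demand, $p-1$ plants can be idle (Example 4.1). We therefore add an assumption to the model of [3]: the demand is even along each road. A road $e$ has length $L_e$ and density $f_e\ge0$, and is *populated* if $f_e>0$. We consider two versions.

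- *Discrete demand.* Each populated road is divided into $\nu_e$ equal parts, with a user of demand $f_eL_e/\nu_e$ at the midpoint of each part. We put $\nu=\min_e\nu_e$. Declaring the users to be nodes gives an instance of [3]. The set $E$ still denotes the undivided roads.
- *Diffuse demand.* The demand on $e$ is $f_e$ times length, as in the models with continuous link demands [4].

Every optimal layout satisfies the following bounds. In the last row, $m$ is the number of subedges into which the finite dominating set cuts $G$.

| Demand | Capacities | Functions $\Phi_k$ | Bound on $i$ |
|---|---|---|---|
| discrete or diffuse | none | arbitrary | $\frac23(p+\lvert E\rvert)$ |
| discrete | none | arbitrary | $(1+56p^2/\nu^2)(\frac{10}{17}p+2\lvert E\rvert)$ |
| diffuse | none | arbitrary | $\frac{10}{17}p+2\lvert E\rvert$ |
| diffuse | equal | piecewise linear | $\frac12p+2m$ |

Location problems with many facilities are usually studied through a continuum approximation. The square-root law for the density of facilities on a line is classical [8], and rigorous density limits are given in [1,6]. Oberfield et al. [9] study such a limit with site-dependent rents. Buttazzo, Santambrogio and Stepanov [2] treat an attracted and a repelled population, but both populations see only the nearest facility, so an unused remote facility earns nothing. We know of no earlier bound on the number of idle plants in (2). The leading term of our exact count can be guessed from the square-root law. The bounds in the table are of a different kind, since they hold for every $p$ and allow each plant its own utility.

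Section 2 treats arbitrary utilities and Section 3 piecewise linear ones. Section 4 gives extremal examples. Section 5 contains the exact count for identical plants.

## 2. The general case – bounds on idle plants

Let $x$ be optimal and put $\lambda=\mathrm{TC}(x)/\mathrm{EU}(x)$. As in Dinkelbach's method [5], optimality says that

$$\mathrm{TC}(x)-\mathrm{TC}(y)\le\lambda\,\bigl(\mathrm{EU}(x)-\mathrm{EU}(y)\bigr)\qquad\text{for every layout }y.\tag{3}$$

Call $W_k=\lambda q_k(x^k)$ the *weight* of plant $k$. The weights add up to $\mathrm{TC}(x)$. Suppose $i\ge1$. Choose an idle plant of least weight, call it the *spare*, and let $B$ be its weight. Then

$$iB+\sum_{k\text{ active}}W_k\le \mathrm{TC}(x).\tag{4}$$

Moving the spare anywhere lowers $\lambda\mathrm{EU}$ by at most $B$. These observations hold with or without capacities.

In the rest of this section there are no capacities, so the active plants occupy distinct points. Cut each road at the active plants in its interior. This gives at most $n+|E|$ *pieces*. The cost of a piece is the transportation cost of the demand on it.

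**Lemma 2.1.** *Every piece has cost at most $2B$.*

**Proof.** By (3), it suffices to show that one new plant can save half the cost of the piece. Along the piece, the distance to the nearest active plant has the form $D(t)=D(s)-|t-s|$, where $s$ is a point of the piece.

For diffuse demand, put the new plant at $s$. The saving at $s+v$ is $(D(s)-2|v|)^+$, which equals $D(s+2v)$ whenever $s+2v$ lies in the piece. Integration gives the claim.

For discrete demand, number the users on each side of $s$ by $0,1,2,\dots$, starting next to $s$. A user at $s$ is assigned to the left side. Put the new plant at user $0$ of one side. On that side, user $j$ saves at least the old cost of user $2j$, if the latter exists. On the other side, user $j$ saves at least the old cost of user $2j+1$. If both sides contain users, the savings of the two choices add up to at least the cost of the piece. If only one side does, its even-numbered users carry at least half the cost. □

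**Proposition 2.1.** *Without capacities, for discrete or diffuse demand, every optimal layout has $i\le\frac23(p+|E|)$.*

**Proof.** We have $iB\le\mathrm{TC}(x)\le2B(n+|E|)$. In particular $B>0$, and so $i\le2(p-i+|E|)$. □

To improve this bound we must also move active plants. A plant can lose all its utility under an arbitrarily small displacement. On a straight road, however, this cannot happen in both directions.

**Lemma 2.2.** *If $z$ lies between $z^-$ and $z^+$ on a road, then $q_k(z)\le q_k(z^-)+q_k(z^+)$.*

**Proof.** By convexity, $\|r-z\|_r\le\max\{\|r-z^-\|_r,\|r-z^+\|_r\}$. Now use that $\Phi_k$ is non-decreasing and non-negative, and sum over $r$. □

We shall use the following standard estimate. If the derivative of a Lipschitz function has total variation $v$, then the trapezoidal rule with step $\delta$ has error at most $\delta^2v/8$.

**Proposition 2.2.** *Suppose there are no capacities. Put $\kappa=1$ for diffuse demand and $\kappa=1+56p^2/\nu^2$ for discrete demand. Whatever the repelling points, gauges and functions $\Phi_k$, every optimal layout satisfies*

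$$i\le\kappa\,\frac{10p+32|E|}{17}.$$

**Proof.** Fix a populated road of length $L$ and density $f$, and put $a=f/4$. A *gap* is a piece between two consecutive active plants in the interior of the road. For diffuse demand, a gap of length $g$ costs $ag^2$.

Take a window of $\ell\le3$ consecutive gaps. Let $T'$ be their total cost, and let $W'$ be the total weight of the $\ell-1$ plants that separate them. We claim that

$$\frac{T'}{\ell+1}\le\kappa B+\frac{W'}2.\tag{5}$$

Let the gaps have lengths $g_1,\dots,g_\ell$, and put $\sigma=\ell/(\ell+1)$. Contract the window by the factor $\sigma$ towards its left end. Move the $\ell-1$ inner plants to their images, and put the spare at the image of the right end. The plants at both ends stay, so the cost outside the window does not increase. For diffuse demand, the new cost inside is

$$a\sigma^2\sum_j g_j^2+\frac{a\,(\sum_j g_j)^2}{(\ell+1)^2}\le a\Bigl(\sigma^2+\frac{\ell}{(\ell+1)^2}\Bigr)\sum_j g_j^2=\sigma T'.$$

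Contraction towards the right end gives the same bound. Each inner plant moves left in the first layout and right in the second. By Lemma 2.2, it keeps on average at least half its utility. Averaging (3) over the two layouts gives (5).

For discrete demand we may assume $\nu\ge2p$, since otherwise the proposition is trivial. Put $\eta=fL^2/(2\nu_e^2)$. Apply the trapezoidal estimate to the tent function supported on a gap, whose derivative has variation $4$. It shows that the gap costs $ag^2$ up to an error $\eta$. Hence each of the two moves gives a new cost of at most $\sigma T'+7\eta$.

Some piece of the road has length at least $L/p$. Its cost is at least

$$\frac{fL^2}{4p^2}-\eta\ \ge\ \frac{\eta\nu^2}{4p^2}.$$

By Lemma 2.1, $7\eta\le56Bp^2/\nu^2$. This proves (5) in the discrete case too.

Suppose the road has $n_e\ge2$ active plants in its interior, hence $N=n_e-1$ gaps. Let $T$ be the total cost of the gaps and $W$ the total weight of the plants that separate them. Apply (5) to all $N+\ell-1$ windows of $\ell$ consecutive indices that meet $\{1,\dots,N\}$. A window that overhangs an end is truncated, and its inequality follows from (5) for a smaller $\ell$.

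Each gap lies in $\ell$ windows, and each separating plant is inner to $\ell-1$ of them. For $\ell=2$ and $\ell=3$ we obtain

$$\tfrac23T\le(N+1)\kappa B+\tfrac12W,\qquad \tfrac34T\le(N+2)\kappa B+W.$$

Six times the first inequality plus four times the second gives

$$7(T-W)\le(10n_e+4)\kappa B.$$

The two end pieces of the road cost at most $4B$ together. A road with $n_e\le1$ also costs at most $4B$. Summing over the roads and using (4),

$$7iB\le(10n+32|E|)\kappa B.$$

Substitute $n=p-i$ and use $\kappa\ge1$. □

**Remark 2.1.** Evenness is needed only locally. Suppose a diffuse density varies by a factor of at most $1+\varepsilon$ on each road. Then pieces cost at most $2(1+\varepsilon)B$, and each contraction gives a new cost of at most $(1+\varepsilon)\sigma T'$. So the proof applies with $\kappa=1+6\varepsilon(1+\varepsilon)$. Subdividing the roads, we get $\limsup_{p\to\infty}i/p\le10/17$ for every fixed density that is continuous and positive on each closed populated road. This holds uniformly over the utilities.

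## 3. The piecewise linear case

Suppose each $\Phi_k$ has finitely many linear pieces, with jumps allowed. Cut each road $e$ at the ends of the segments $\{y\in e:\|r-y\|_r\le t\}$, for all $r\in R$ and all breakpoints $t$. Together with the ends of the roads, these points form a dominating set of the kind constructed in [3]. They divide $G$ into $m$ *subedges*. If all $\Phi_k$ are affine, then $m=|E|$.

We use the observation behind Proposition 2.1 of [3]: each $q_k$ is convex on each closed subedge. Indeed, on the open subedge each term of (1) is a non-decreasing affine function of a gauge, and upper semi-continuity takes care of the ends. Consequently, a random displacement with mean zero loses no utility in expectation.

**Proposition 3.1.** *Suppose the demand is diffuse, the $\Phi_k$ are piecewise linear, and all plants have the same capacity $c\in(0,\infty]$. Then every optimal layout has $i\le p/2+2m$.*

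**Proof.** We first tidy the allocation. Identify a subedge $e$ with $[0,L]$, and consider the active plants in its interior. Place the demand they serve on the real line as follows. Demand on $e$ keeps its position. Demand reached through the end $0$, at distance $d$ beyond it, is placed at $-d$. Demand reached through the end $L$ is placed at $L+d$.

Reassign this demand to these plants in left-to-right order, keeping their loads. This does not raise the cost on the line, and hence does not raise the cost on the network. Afterwards, at most two of these plants serve demand both on and off $e$. We do this for every subedge. The sets of plants involved are disjoint.

Let $n_e$ now count the plants interior to $e$ that serve demand on $e$. Let $w_e$ be the demand on $e$ served by all other plants, and put

$$s_e=1+n_e+w_e/c.$$

Each active plant contributes at most $1$ to $\sum_e(n_e+w_e/c)$, except for at most $2m$ plants, which contribute at most $2$. Thus

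$$\sum_e(s_e+1)\le n+4m.\tag{6}$$

Let $T_e$ be the cost of the demand on a populated subedge $e$ of density $f$. We show that

$$T_e\le(s_e+1)B.\tag{7}$$

The *source* of a unit of demand on $e$ is its plant, if that plant is interior to $e$. Otherwise it is the end of $e$ through which the unit is delivered. Write $T_e=Q+Q'$, where $Q$ is the cost incurred between sources and users.

We may assume that the sources supply consecutive intervals of $e$, in left-to-right order. An interval of length $g$ costs at least $fg^2/4$ from an interior source, and at least $fg^2/2$ from an end. Writing $s=s_e$, the Cauchy–Schwarz inequality and the capacity bound give, respectively,

$$fL^2/4\le(n_e+1)Q\le sQ,\qquad fL\le cs.$$

Put $\sigma=s/(s+1)$ and choose $\tau$ uniformly in $(0,L)$. Apply the map $z\mapsto\sigma z$ to the sources left of $\tau$ and to the intervals they supply. Apply $z\mapsto\sigma z+(1-\sigma)L$ to the other sources and their intervals. The ends of $e$ remain fixed. Move every active plant interior to $e$ by the same rule.

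Each source now supplies $\sigma$ times its former amount on $e$. One interval of length $(1-\sigma)L$ is left uncovered. Its demand $fL/(s+1)$ is at most $c$, so the spare can serve it from its midpoint. The new cost of the demand on $e$ is at most

$$\sigma^2Q+\sigma Q'+\frac{fL^2}{4(s+1)^2}\le\Bigl(\sigma^2+\frac{s}{(s+1)^2}\Bigr)Q+\sigma Q'=\sigma T_e.$$

An active plant at $z$ has expected new position $\sigma z+(z/L)(1-\sigma)L=z$. Its expected utility therefore does not decrease. Demand off $e$ keeps its allocation. Its distance to a plant on $e$ is concave in the position of that plant, as in Hakimi's argument [7], so its expected cost does not increase. Taking expectations in (3) gives $(1-\sigma)T_e\le B$, which is (7).

By (4), (6) and (7), $iB\le\mathrm{TC}(x)\le(n+4m)B$. Hence $i\le n+4m$. □

**Remark 3.1.** The same bound holds for discrete demand once $\nu$ is large enough in terms of $p$ and $m$. Passing between the two kinds of demand changes the cost of any feasible set of plants by at most $\eta=\sum_ef_eL_e^2/(4\nu_e)$, summed over the populated roads. Apply the proof to an optimal diffuse allocation among the $n$ active plants. It gives

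$$\mathrm{TC}(x)-\eta\le(n+4m)(B+2\eta).$$

Every layout has diffuse cost at least $\sum_ef_eL_e^2/(4(p+1))\ge\nu\eta/(p+1)$, so $\eta/\mathrm{TC}(x)\to0$ uniformly as $\nu\to\infty$. Since $B\le\mathrm{TC}(x)/i$ and $i$ is an integer, eventually $i\le n+4m$.

## 4. Extremal examples

All gauges in this section are Euclidean. There are no capacities, except in Remark 4.1. We write $[P]$ for $1$ if $P$ holds and $0$ otherwise.

**Example 4.1** (the term in $|E|$ is needed). Let $p\ge2$. Take a star with $p+1$ roads of length $2$, each with one unit user at its midpoint, and one unpopulated road of length $3$. The centre is the only repelling point, and $\Phi_k(t)=[t\ge3]$.

If $j\ge1$ plants are away from the tip of the long road, the least cost is $p+2-j$. The best ratio is then $(p-j)/(p+2-j)$, which is largest for $j=1$. The choice $j=0$ is worse. So $p-1$ plants are idle.

**Example 4.2** (the constant $2/3$). Take the road $[0,3n]$, with $3n$ equally spaced unit users, followed by the unpopulated road $[3n,9n]$. Let $R=\{0\}$, $\Phi_k(t)=[t\ge9n]$ and $p=3n-1$.

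For any point $z$, the sums of $(1-|y-z|)^+$ and of $(2-|y-z|)^+$ over the users $y$ are at most $1$ and $4$, respectively. So a layout with $j$ plants away from $9n$ has ratio at most

$$\frac{3n-1-j}{\max\{3n-j,\ 6n-4j\}}.$$

This expression is largest only at $j=n$. There it is attained by serving the users in consecutive triples. Hence $2n-1$ of the $3n-1$ plants are idle.

**Example 4.3** (the constant $10/17$). Let $s$ be a positive integer, $n=7s$ and $L=3n$. The network consists of the road $[0,n]$, with diffuse demand of density $4$, and the unpopulated road $[n,L]$. There are two repelling points on the same line, at $0$ and $3L$. Their weights satisfy $u_2/u_1=\gamma=1/(11s)$.

There are $n$ *pinned* plants, with pins $z_k=k-\frac12$ for $1\le k\le n$, and $10s-1$ *free* plants. Their functions are, respectively,

$$\Phi_k(t)=\frac{[t\ge z_k]}{12u_1}+\frac{[t\ge3L-z_k]}{12u_2},\qquad \Phi(t)=\frac{7\,[t\ge L]}{12u_1}.$$

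Substitution in (1) gives, for $y\in[0,L]$,

$$q_k(y)=\frac{1+\gamma+[y=z_k]}{12},\qquad q(y)=\frac{7(\gamma+[y=L])}{12}.$$

Let $x$ put the pinned plants at their pins and the free plants at $L$. Then

$$\mathrm{TC}(x)=n,\qquad \mathrm{EU}(x)=n-\frac7{12}+\frac{\gamma(77s-7)}{12}<n.$$

Consider a layout $y$ with $j$ pinned plants off their pins and $v$ free plants off $L$. Put $\Delta=(j+7v)/12$, so that $\mathrm{EU}(y)=\mathrm{EU}(x)-\Delta$. We claim that $\mathrm{TC}(y)\ge n-\Delta$.

Project the displaced plants onto $[0,n]$, which does not raise the cost. The free plants at $L$ are then useless. The plants still at their own pins cut $[0,n]$ into intervals. Consider one of these, of length $\ell$, and suppose $2\beta$ of its ends are such plants, where $\beta\in\{0,\frac12,1\}$. It contains $j'=\ell-\beta$ vacated pins.

Assign each displaced plant to one interval containing it, and let $j'+v'$ be the number assigned to this interval. The integers $v'$ may be negative, and they add up to $v$. By the Cauchy–Schwarz inequality, the interval costs at least $\ell^2/(\ell+v')$. With $t=\ell-2v'$,

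$$12(\ell+v')\Bigl(\frac{\ell^2}{\ell+v'}-\ell+\frac{j'+7v'}{12}\Bigr)=t(t-\beta)+3v'(v'-\beta).$$

The right side is non-negative, because $t-\beta$ and $v'$ are integers and $0\le\beta\le1$. Summing over the intervals proves the claim.

Since $\Delta\le\mathrm{EU}(x)<n$, we have

$$\frac{\mathrm{EU}(y)}{\mathrm{TC}(y)}\le\frac{\mathrm{EU}(x)-\Delta}{n-\Delta}<\frac{\mathrm{EU}(x)}n\qquad\text{whenever }\Delta>0.$$

Thus $x$ is the unique optimum, and $10s-1$ of its $17s-1$ plants are idle.

For discrete demand, $\mathrm{TC}$ converges uniformly to the diffuse cost as $\nu\to\infty$. Since $\mathrm{EU}$ is upper semi-continuous, optimal layouts converge to $x$. The same plants are therefore idle for large $\nu$. This example does not conflict with Proposition 3.1, because here $m$ grows with $p$.

**Remark 4.1.** Equality of the capacities cannot be dropped from Proposition 3.1. On the network of Example 4.2, with diffuse demand, give one plant unlimited capacity and zero utility. Give the other $p-1$ plants the utility of that example and a very small capacity. Their positions have an arbitrarily small effect on $\mathrm{TC}$, so they all go to the remote end and are idle.

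## 5. Identical plants – the exact count

In this section the demand is diffuse, there are no capacities, and all plants have the same piecewise linear function $\Phi$. All data other than $p$ are fixed, and implied constants may depend on them. Write $q$ for the common utility, $M=\max_Gq$ and $\psi=M-q$. With integrals taken over the populated roads, define

$$I=\int\sqrt{f/\psi},\qquad J=\int\sqrt{f\psi}.$$

**Proposition 5.1.** *Under these assumptions, if $I=\infty$ then no optimal layout has an idle plant. If $I<\infty$, put*

$$\theta=1-\frac{MI}{2J}.$$

*Then every optimal layout has*

$$i=\max\{\theta,0\}\,p+O(\log p).$$

*If $\theta<0$, then $i=0$ for all large $p$. Whenever $i>0$, the utility of the layout is $pM/2+O(1)$.*

On a populated open subedge $(0,L)$, the function $\psi$ is non-negative, concave and Lipschitz. When working on one subedge, we extend $\psi$ continuously to $[0,L]$. Either $\psi$ vanishes identically there, or $\psi(t)\ge c\min\{t,L-t\}$. Here and below, $c$ denotes a positive constant that may change.

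If $I=\infty$, the first alternative occurs on some populated subedge. Moving an idle plant to an unoccupied point of that subedge would improve the ratio. So assume from now on that $I<\infty$.

For a finite nonempty set $X\subset G$, put

$$F_\lambda(X)=\mathrm{TC}(X)+\lambda\sum_{z\in X}\psi(z).$$

Call $X$ *irredundant* if deleting any of its points raises $\mathrm{TC}$.

**Lemma 5.1.** *Let $\lambda=\varepsilon^2$ be sufficiently small. Suppose $X$ is irredundant and $F_\lambda(X)\le F_\lambda(Y)$ whenever $|Y|\le|X|+1$. Then*

$$|X|=\frac I{2\varepsilon}+O\Bigl(\log\frac1\varepsilon\Bigr),\qquad \mathrm{TC}(X)=\frac{J\varepsilon}2+O(\lambda),\qquad F_\lambda(X)=J\varepsilon+O(\lambda).$$

*Moreover, $F_\lambda$ attains its infimum over all finite nonempty sets.*

**Proof.** An unpopulated open subedge contains at most two points of $X$. These points and the ends of the subedges contribute $O(1)$ to $|X|$ and $O(\lambda)$ to $\lambda\sum\psi$.

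Fix a populated subedge $(0,L)$. Put $a=f/4$ and $w=\sqrt{\psi+\lambda}$. Let $z_0<\dots<z_N$ be the points of $X$ in it, and let $g_k=z_k-z_{k-1}$.

*Step 1: the size of the gaps.* Consider a component of $(0,L)\setminus X$, of length $g$. Adding its midpoint saves at least $ag^2/2$. Hence $ag^2/2\le\lambda(\psi(t)+O(g))$ for every $t$ in its closure, and so

$$g=O(\varepsilon w(t)).\tag{8}$$

It follows that $w$ varies by $O(\varepsilon)$ on the component. Since $w\ge\varepsilon$, it also varies by at most a constant factor.

For $0<k<N$, the point $z_k$ minimizes $a(z-z_{k-1})^2+a(z_{k+1}-z)^2+\lambda\psi(z)$ between its neighbours. A minimum cannot occur at a kink of the concave function $\psi$. Therefore

$$2a(g_{k+1}-g_k)=\lambda\psi'(z_k).\tag{9}$$

We also have

$$g_k+g_{k+1}\ge c\,\varepsilon w(z_k).\tag{10}$$

Indeed, deleting $z_k$ shows that $2ag_kg_{k+1}\ge\lambda\psi(z_k)$, which gives (10) if $\psi(z_k)\ge\lambda$. Otherwise $z_k$ is near an end at which $\psi$ vanishes. There $|\psi'|\ge c$, and (10) follows from (9).

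Combining (8) and (10),

$$c/\varepsilon\le N=O\Bigl(\varepsilon^{-1}\!\int w^{-1}\Bigr)=O(1/\varepsilon),\qquad \sum_{0<k<N}\frac{\varepsilon}{w(z_k)}=O\Bigl(\int w^{-2}\Bigr)=O\Bigl(\log\frac1\varepsilon\Bigr).\tag{11}$$

The proof of (10) used no insertions. So it applies to a smallest minimizer of $F_\lambda$ among sets of at most $K$ points, which exists by lower semi-continuity. Such a set therefore has $O(1/\lambda)$ points, independently of $K$. This proves the last assertion of the lemma.

*Step 2: an almost conserved quantity.* Equation (9) is a discrete equation of motion, of the type familiar from Frenkel–Kontorova chains. Its energy is

$$H_k=ag_kg_{k+1}-\lambda\psi(z_k),\qquad 0<k<N.$$

By (9),

$$H_k-H_{k-1}=\lambda\Bigl(g_k\,\frac{\psi'(z_{k-1})+\psi'(z_k)}2-\int_{z_{k-1}}^{z_k}\psi'\Bigr).$$

Since $\psi'$ is non-increasing, this is at most $\lambda g_k(\psi'(z_{k-1})-\psi'(z_k))/2$ in absolute value. Summing,

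$$|H_k-H_j|=O\Bigl(\lambda\max_{j<l\le k}g_l\Bigr).\tag{12}$$

We claim that

$$H_k=O(\lambda\varepsilon w(z_k)).\tag{13}$$

Suppose first that $\psi(0)=0$. By (8), $z_0$, $g_1$ and $g_2$ are $O(\lambda)$, so $H_1=O(\lambda^2)$. For $l\le k$ and $z_k\le L/2$ we have $w(z_l)=O(w(z_k))$, so (8) and (12) give (13). For $z_k>L/2$, argue from the other end if $\psi(L)=0$. Otherwise $w(z_k)\ge c$, and (12) again gives (13). The case in which only $\psi(L)$ vanishes is symmetric.

Now suppose that $\psi>0$ on $[0,L]$. By (12), the $H_k$ differ from one another by $O(\lambda\varepsilon)$, so it suffices to bound their mean. Let $z(s)$, $0\le s\le N$, interpolate the $z_k$ linearly. Put

$$\Psi(s)=\lambda\psi(z(s)),\qquad P=\int_0^N\Psi,\qquad S=a\sum_kg_k^2.$$

By (8), (9) and (11), the total variation of $\Psi'$ is $O(\lambda\varepsilon)$.

For $N'=N\pm1$ and $h=N/N'$, replace $z_1,\dots,z_{N-1}$ by the points $z(jh)$, $0<j<N'$. By the Cauchy–Schwarz inequality, the new cost between $z_0$ and $z_N$ is at most $hS$. By the trapezoidal estimate, the sum of $\lambda\psi$ over the points changes by $(1/h-1)P+O(\lambda\varepsilon)$. Minimality of $X$ gives

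$$0\le(h-1)S+(1/h-1)P+O(\lambda\varepsilon).$$

Since $S=O(\varepsilon)$, the two choices of $N'$ yield $S-P=O(\lambda)$. By (9) and the trapezoidal estimate, $\sum_kH_k=S-P+O(\lambda)$. The mean of the $H_k$ is thus $O(\lambda\varepsilon)$, which proves (13).

*Step 3: counting.* From (8), (9) and (13),

$$ag_k^2=\lambda w(z_k)^2+O(\lambda\varepsilon w(z_k))\qquad(0<k<N).$$

Hence $\sqrt a\,g_k=\varepsilon w(t)+O(\lambda)$ for all $t\in[z_{k-1},z_k]$. It follows that

$$\frac{\sqrt a}{\varepsilon}\int_{z_{k-1}}^{z_k}\frac1w=1+O\Bigl(\frac\varepsilon{w(z_k)}\Bigr),\qquad ag_k^2=\varepsilon\sqrt a\int_{z_{k-1}}^{z_k}w+O(\lambda g_k),$$

and that $\lambda\psi(z_k)=ag_k^2+O(\lambda\varepsilon)$.

Sum over $k$ and use (11). By (8), the three remaining components of the subedge contribute $O(1)$ to the count and $O(\lambda)$ to the costs. Finally, $0\le w-\sqrt\psi\le\varepsilon$, and the bound $\psi(t)\ge c\min\{t,L-t\}$ gives $\int(\psi^{-1/2}-w^{-1})=O(\varepsilon)$. Since $\sqrt a=\sqrt f/2$, summing over the subedges proves the lemma. □

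**Proof of Proposition 5.1.** For every layout $y$ and every $\lambda$,

$$\mathrm{TC}(y)-\lambda\mathrm{EU}(y)=\mathrm{TC}(y)+\lambda\sum_k\psi(y^k)-\lambda pM.\tag{14}$$

Suppose an optimal layout $x$ has an idle plant, and let $\lambda=\mathrm{TC}(x)/\mathrm{EU}(x)$. Placing half the plants at a maximizer of $q$ and spreading the rest evenly shows that $\lambda=O(p^{-2})$.

All idle plants of $x$ are at maximizers of $q$. Any set of at most $p$ points can be completed to a layout by adding plants at such a maximizer. By (3) and (14), the active set $X$ therefore minimizes $F_\lambda$ among sets of at most $p$ points, and $F_\lambda(X)=\lambda pM$. As $p\ge|X|+1$, Lemma 5.1 applies for large $p$. It gives

$$\frac1\varepsilon=\frac{pM}J+O(1),\qquad n=(1-\theta)p+O(\log p),\qquad \mathrm{EU}(x)=\frac{\mathrm{TC}(x)}\lambda=\frac{pM}2+O(1).$$

For large $p$, this is impossible if $\theta<0$.

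It remains to show that idle plants do occur when $\theta>0$. The function $F^*(\lambda)=\min_XF_\lambda(X)$ is concave, hence continuous, and equals $J\sqrt\lambda+O(\lambda)$. So for large $p$ there is a $\lambda$ with $F^*(\lambda)=\lambda pM$ and $\lambda^{-1/2}=pM/J+O(1)$.

By Lemma 5.1, every irredundant minimizer of $F_\lambda$ has $(1-\theta)p+O(\log p)<p$ points. Expression (14) is non-negative for every layout. It vanishes when such a minimizer is completed with plants at a maximizer of $q$. Hence it vanishes for every optimal layout. The active set of an optimal layout is then an irredundant minimizer of $F_\lambda$, and so it has fewer than $p$ points. □

**Example 5.1** (the constant $1/2$). Take the road $[0,1]$ with density $1$, continued by an unpopulated road $[1,M]$. Let $R=\{0\}$ and $\Phi(t)=t$, with Euclidean distance. Then $q(y)=y$, and integration gives

$$\theta=1-\frac{3M}{2\bigl(2M-1+\sqrt{M^2-M}\bigr)}.$$

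Thus $\theta>0$ exactly when $M>2/\sqrt3\approx1.155$. For $M=4/3$, one plant in seven is idle, up to $O(\log p)$. As $M\to\infty$ we have $\theta\to1/2$, so the constant in Proposition 3.1 is best possible even for identical affine utilities.

The value of $\theta$ depends continuously on the density of the second road. Idle plants therefore persist when that road is lightly populated.

## 6. Conclusions

Optimal solutions of the fractional model can leave a fixed share of the plants unused, even on a single line with linear utilities. For demand spread evenly along the roads and no capacities, the largest possible share is asymptotically $2/3$ with equally spaced users and $10/17$ with diffuse demand. For diffuse demand and piecewise linear utilities whose dominating set has $o(p)$ points, it is $1/2$, and this remains true under equal capacities.

For identical uncapacitated plants with a fixed piecewise linear utility and diffuse demand, comparing $MI$ with $2J$ tells a planner whether a positive share will be idle, before any optimization is done. We do not know whether the bound $10/17$ remains valid for arbitrary utilities when equal capacities are binding.
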